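# Mix Sparse Optimization: Sharp Thresholds and Optimal Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector is mix sparse if it has at most $S$ nonzero groups and at most $s$ nonzero entries. Hu, Lu, Yang and Zhang proved a recovery bound for the $\ell_{2,0}+\ell_0$ regularization of this structure, and observed that the mix sparse eigenvalue condition does not suffice for it. We determine how much more is needed, and how much can be gained by changing the regularizer. For the recovery of all mix sparse vectors from noiseless data, the sharp bound on the restricted isometry constant of order $(2S,2s)$ is $1/2$ for the $\ell_{2,0}+\ell_0$ regularizer with the best weights. No sum of a concave group penalty and a concave entry penalty does better. The sharp bound is $1/\sqrt5$ for the sparse group Lasso and $1/\sqrt3$ for the best convex regularizer. At order $(2S+1,2s+1)$, it is $3/5$ for the best regularizer that is a sum over the groups. Here a regularizer may depend on $S$ and $s$ but not on the matrix, and sharp means that no larger constant works for all $S$, $s$ and group structures. In contrast with ordinary sparsity, a convex norm therefore succeeds on some matrices for which the $\ell_0$ model fails with every choice of weights.

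**Keywords** mix sparse optimization, $\ell_0$ regularization, sparse group Lasso, sparse eigenvalue condition, restricted isometry constant, lower bound

## 1 Introduction

Sparse optimization seeks to reconstruct a vector $\bar x\in\mathbb R^n$ with few nonzero entries from data $b=A\bar x$. Often the coordinates come in disjoint groups $\mathcal G_1,\dots,\mathcal G_N$, few groups are active, and only part of each active group is used. Write $\|x\|_{2,0}$ for the number of nonzero groups and $\|x\|_0$ for the number of nonzero entries, and put

$$\Sigma(K,k):=\{x\in\mathbb R^n:\|x\|_{2,0}\le K,\ \|x\|_0\le k\}.$$

Throughout, $S\le s$ are positive integers and the unknown lies in $\Sigma(S,s)$.

### 1.1 Regularizers for the mix sparse structure

The usual approach adds a group penalty to an entry penalty. The convex version is the sparse group Lasso (SGL) [13], with regularizer $\lambda\|x\|_{2,1}+\tau\|x\|_1$. Hu, Lu, Yang and Zhang [8] studied the exact counts:

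$$\min_{x\in\mathbb R^n}\ \|Ax-b\|^2+\lambda\|x\|_{2,0}+\tau\|x\|_0. \tag{1.1}$$

Both regularizers are *additive penalties*. By this we mean functions

$$\mathcal P(x)=\sum_{j=1}^N f(\|x_{\mathcal G_j}\|)+\sum_{i=1}^n g(|x_i|), \tag{1.2}$$

where $f,g\ge0$ vanish at $0$ and $f(u)/u$, $g(u)/u$ are nonincreasing for $u>0$. Any nonnegative concave $f,g$ vanishing at $0$ qualify, including weighted $\ell_p$, SCAD and MCP penalties.

A much larger class consists of the *group separable* regularizers $\sum_j\phi_j(x_{\mathcal G_j})$, with arbitrary real functions $\phi_j$. It also contains the group bridge and the composite penalties surveyed in [10].

### 1.2 Eigenvalue conditions

The matrix $A$ satisfies the mix sparse eigenvalue condition MSEC$(K,k)$ of [8] if its kernel contains no nonzero vector of $\Sigma(K,k)$. Under MSEC$(2S,2s)$, the data determine $\bar x$ within $\Sigma(S,s)$. The authors of [8] point out that this does not give a recovery bound for (1.1). Their Theorem 2.2 assumes instead a joint condition involving $\lambda$ and $\tau$, which for $\lambda S=\tau s$ follows from MSEC$(4S,4s)$.

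For ordinary sparsity, the analogous questions are settled. The $\ell_0$ model needs only a restricted isometry constant $\delta_{2s}<1$. For the $\ell_1$ norm, the condition $\delta_{ts}<\sqrt{(t-1)/t}$ is sharp when $t\ge4/3$ [3]; see also [2, 5, 16]. Moreover, uniform recovery by $\ell_1$ implies uniform recovery by $\ell_p$ for every $0\le p<1$ [6].

For the mix structure, sufficient conditions are known for the SGL [1, 4] and for thresholding algorithms [7, 9], and [14] gives a framework for general models. We know of no sharp constant for any regularizer of this structure. The closest work is that of Traonmilin, Gribonval and Vaiter [15], who ask which convex regularizer is optimal for a given model. The number $1/\sqrt3$ already occurs in their study of weighted $\ell_1$ norms for sparsity in two fixed levels.

### 1.3 Aims of this paper

Let $\delta_t$ be the restricted isometry constant of $A$ on $\Sigma(\lceil tS\rceil,\lceil ts\rceil)$. We establish the following sharp thresholds for recovering every vector of $\Sigma(S,s)$ from noiseless data.

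| Class of regularizers | Range of $t$ | Threshold | At $t=2$ | Attained by |
|---|---|---|---|---|
| SGL | $t\ge2$ | $\sqrt{(t-1)/(t+3)}$ | $0.447\ldots$ | $\lambda\sqrt S=\tau\sqrt s$ |
| Additive penalties | $2\le t<3$ | $t/(6-t)$ | $0.5$ | (1.1) with $\lambda S=\tau s$ |
| Convex functions | $t\ge2$ | $\sqrt{(t-1)/(t+1)}$ | $0.577\ldots$ | $\Omega_1$ |
| Group separable functions | $2\le t<3$ | $(t+1)/(7-t)$ | $0.6$ | $\Omega_p$, $p=\frac{2(3-t)}{t+1}$ |

The regularizers $\Omega_p$ are defined in (4.1). Two qualifications apply to sufficiency. In the second row, the case $t>2$ requires $S$ to be large. In the last row, the isometry constant is taken with one more group and one more entry.

The lower bounds hold for groups of equal size $d$, once $S$, $s/S$, $N/S$ and $Sd/s$ are large in the sense of Definition 2.3. In the last two rows, the regularizer is fixed before the matrix is chosen. All statements concern global minima and worst-case matrices.

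Three consequences bear directly on [8].

- MSEC$(tS,ts)$ suffices for (1.1) when $t=3$, and for no smaller $t$. If the weights may depend on $\bar x$, the critical order is $(3+\sqrt5)/2$; see Proposition 3.1.
- On some matrices, (1.1) fails for all weights while a convex program recovers every mix sparse vector; see Corollary 4.1.
- Lowering the exponent need not help. At $t=2$, the thresholds for $\Omega_1$, for $\Omega_{2/3}$ and for the $\ell_0$ limit of $\Omega_p$ are $1/\sqrt3$, $3/5$ and $1/2$.

### 1.4 Notations and organization

The Euclidean norm is $\|\cdot\|$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. An index set is *$(K,k)$-admissible* if it meets at most $K$ groups and has at most $k$ elements. We use the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$.

Section 2 gives one tool for proving recovery and one for building counterexamples. Section 3 treats problem (1.1) and additive penalties. Section 4 treats the other three classes.

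## 2 Mix restricted isometry

**Definition 2.1.** *The constant $\delta(K,k)$ is the least $\delta\ge0$ such that*

$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2\quad\text{for each }x\in\Sigma(K,k).$$

*We write $\delta_t:=\delta(\lceil tS\rceil,\lceil ts\rceil)$ and $\delta_t^+:=\delta(\lceil tS\rceil+1,\lceil ts\rceil+1)$.*

Thus MSEC$(K,k)$ holds exactly when some multiple of $A$ has $\delta(K,k)<1$. If $x$ and $y$ are supported in a common $(K,k)$-admissible set, then

$$|\langle Ax,Ay\rangle-\langle x,y\rangle|\le\delta(K,k)\|x\|\|y\|. \tag{2.1}$$

**Definition 2.2.** *A regularizer $\mathcal R$ recovers through $A$ if every $\bar x\in\Sigma(S,s)$ is the unique minimizer of $\mathcal R$ on $\{x:Ax=A\bar x\}$.*

### 2.1 A sampling criterion

Cai and Zhang [3] write the tail of a vector as an average of sparse vectors. We adapt their idea to two simultaneous constraints. For $\Lambda\subseteq\{1,\dots,N\}$ and $\eta\in\mathbb R^n_+$, define

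$$W_\Lambda(\eta):=\frac1S\sum_{j\notin\Lambda}\max_{i\in\mathcal G_j}\eta_i+\frac1s\sum_{i=1}^n\eta_i.$$

**Lemma 2.1.** *Let $t>1$ and $\xi\in[0,1]^n$ satisfy $W_\Lambda(\xi)\le t-1$. There is a random set $I$, with $\mathbb P(i\in I)=\xi_i$ for each $i$, that always has at most $\lceil(t-1)s\rceil$ elements and meets at most $\lceil(t-1)S\rceil$ groups outside $\Lambda$.*

*Proof.* The vectors $\xi$ in question form a compact convex set, so it suffices to treat a nonzero extreme point.

Call a group outside $\Lambda$ fractional if the maximum of $\xi$ on it lies in $(0,1)$. If there were two such groups, we could scale one up and the other down, in either direction, while preserving $W_\Lambda$. Hence there is at most one.

Since $\sum_i\xi_i>0$, fewer than $(t-1)S$ groups outside $\Lambda$ have maximum $1$. Therefore $\operatorname{supp}(\xi)$ meets at most $\lceil(t-1)S\rceil$ groups outside $\Lambda$.

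Finally, $\xi$ belongs to the polytope of vectors in $[0,1]^n$ that are supported in $\operatorname{supp}(\xi)$ and have sum at most $\lceil(t-1)s\rceil$. Its vertices are indicator vectors of sets with the required properties. □

**Proposition 2.1.** *Let $T$ be an index set contained in the groups indexed by $\Lambda$, and let $h\in\mathbb R^n$. Let $\xi\in[0,1]^n$ vanish on $T$ and satisfy $W_\Lambda(\xi)\le t-1$. Put $H:=T\cup\{i:\xi_i=1\}$, and suppose that, for some $\rho\in(0,1)$,*

$$\sum_{i\notin H}\frac{h_i^2}{\xi_i}\le(\rho^{-2}-1)\|h_H\|^2. \tag{2.2}$$

*If $\delta\big(|\Lambda|+\lceil(t-1)S\rceil,\ |T|+\lceil(t-1)s\rceil\big)\le\delta<\rho$, then*

$$\|Ah\|^2\ge\frac{(\rho-\delta)^2}{1+\delta}\|h\|^2.$$

*Proof.* Take $I$ from Lemma 2.1. Let $u$ equal $h_i$ on $T$, equal $h_i/\xi_i$ on $I$, and vanish elsewhere. Then $\mathbb Eu=h$ and $u_H=h_H$, and (2.2) gives

$$\|h\|\le\mathbb E\|u\|\le(\mathbb E\|u\|^2)^{1/2}\le\|h_H\|/\rho.$$

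Both $h_H$ and $u$ are supported in $T\cup I$. By (2.1),

$$\langle Ah_H,Au\rangle\ge\|h_H\|^2-\delta\|h_H\|\|u\|.$$

Taking expectations yields

$$\sqrt{1+\delta}\,\|h_H\|\|Ah\|\ge(1-\delta/\rho)\|h_H\|^2.$$

Together with $\|h_H\|\ge\rho\|h\|$, this proves the assertion. □

### 2.2 Matrices with a prescribed kernel

As in [3, 5], our counterexamples are built from projections. For $h\ne0$, let $\theta_t(h)$ be the maximum of $\|h_I\|^2/\|h\|^2$ over all $(\lceil tS\rceil+1,\lceil ts\rceil+1)$-admissible sets $I$.

**Lemma 2.2.** *Let nonzero vectors $h^\nu$ have disjoint supports and satisfy $\theta_t(h^\nu)\le\theta<1$. There is a matrix whose kernel is their span and for which $\delta_t^+\le\theta/(2-\theta)$.*

*Proof.* Let $Q$ project orthogonally onto the complement of the span. For $x$ with admissible support, the Cauchy–Schwarz inequality gives

$$\|x\|^2-\|Qx\|^2=\sum_\nu\frac{\langle h^\nu,x\rangle^2}{\|h^\nu\|^2}\le\theta\sum_\nu\|x_{\operatorname{supp}(h^\nu)}\|^2\le\theta\|x\|^2.$$

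Take $A=\sqrt{2/(2-\theta)}\,Q$. □

**Definition 2.3.** *Put $r:=\lfloor s/S\rfloor$, and let $L$ be a positive integer. A configuration has scale $L$ if all groups have the same size $d$ and*

$$S\ge L^2,\qquad r\ge L,\qquad d\ge Lr,\qquad N\ge LS.$$

A *unit* of width $w$ and norm $c$ is a vector whose only nonzero entries are the first $w$ entries of one group, all equal to $c/\sqrt w$. It is *thin* if $w=1$ and *thick* if $w=Lr$.

In each construction below, different units occupy different groups. Only $O(S)$ units are used, so there is room for them when $L$ is large. The symbol $o(1)$ refers to $L\to\infty$, uniformly over configurations of scale $L$.

## 3 The $\ell_0$ regularization

### 3.1 Recovery bound

We first divide a mix sparse vector evenly, splitting groups only where necessary.

**Lemma 3.1.** *Let $M,c\ge1$ and $q\ge0$ be integers. Every $x\in\Sigma(Mq+1,Mc)$ is a sum of $M$ vectors in $\Sigma(q+1,c)$ with disjoint supports.*

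*Proof.* We use induction on $M$, the case $M=1$ being trivial. Let $r_1\le\dots\le r_{Mq+1}$ be the numbers of nonzero entries in the groups, padded with zeros.

Suppose that the $q+1$ largest numbers sum to at most $c$. Take those groups as the first piece. The remaining $(M-1)q$ groups contain at most $(M-1)c$ nonzero entries.

Otherwise, let $i$ be least with $r_i+\dots+r_{i+q}>c$. Then $r_i+\dots+r_{i+q-1}\le c$. For $i>1$ this follows from minimality, and for $i=1$ from averaging. Take these $q$ groups and enough of the next one to obtain exactly $c$ entries.

In both cases the remainder belongs to $\Sigma((M-1)q+1,(M-1)c)$, and the induction hypothesis applies. □

The next estimate is an averaging argument of the kind used in [2, 16].

**Lemma 3.2.** *Let $h=h^1+\dots+h^M$ with disjoint supports, and let $2\le l\le M$. If the sum of any $l$ pieces belongs to $\Sigma(K,k)$, then*

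$$\|Ah\|^2\ge\Big(1-\frac{2M-l}{l}\,\delta(K,k)\Big)\|h\|^2.$$

*Proof.* Write $\delta:=\delta(K,k)$ and $E:=A^\top A-\mathbf I$, and put

$$D:=\sum_i\langle h^i,Eh^i\rangle,\qquad O:=\sum_{i\ne j}\langle h^i,Eh^j\rangle.$$

Average the lower isometry bound over all sums of $l$ pieces, and the upper bound over all differences $h^i-h^j$. This gives

$$D+\frac{l-1}{M-1}O\ge-\delta\|h\|^2,\qquad D-\frac1{M-1}O\le\delta\|h\|^2.$$

Multiply the first inequality by $M/l$ and subtract $(M-l)/l$ times the second. The resulting left side is $D+O=\|Ah\|^2-\|h\|^2$, and the assertion follows. □

**Theorem 3.1.** *Let $\lambda S=\tau s>0$, and assume one of the following.*

(i) *$\delta_2<1/2$. Set $\kappa:=1-2\delta_2$.*

(ii) *$2<t<3$, $\delta_t\le\delta<t/(6-t)$ and $S\ge S_0$. Here $S_0$ and $\kappa>0$ depend only on $t$ and $\delta$.*

(iii) *$A$ satisfies MSEC$(3S,3s)$. Set $\kappa:=\min\{\|Ax\|^2:x\in\Sigma(3S,3s),\ \|x\|=1\}$.*

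*Then the regularizer of (1.1) recovers through $A$. If $\bar x\in\Sigma(S,s)$ and $b=A\bar x$, every global minimum $x^*$ of (1.1) satisfies*

$$\|x^*-\bar x\|^2\le(\lambda S+\tau s)/\kappa.$$

*Proof.* Let $x$ have penalty no larger than that of $\bar x$. Then $\|x\|_{2,0}/S+\|x\|_0/s\le2$. Both terms are positive unless $x=0$, so $x\in\Sigma(2S-1,2s)$. Put $h:=x-\bar x\in\Sigma(3S,3s)$. We claim that

$$\|Ah\|^2\ge\kappa\|h\|^2.$$

Case (iii) is immediate.

In case (i), let $T:=\operatorname{supp}(\bar x)$. Lemma 3.1 divides $h_{T^c}=x_{T^c}$ into two vectors of $\Sigma(S,s)$, and $h_T$ is a third. Apply Lemma 3.2 with $M=3$ and $l=2$.

In case (ii), choose integers $2\le l<M$ with

$$\frac{2\delta}{1+\delta}<\frac lM<\frac t3.$$

Apply Lemma 3.1 to $h$ with $q=\lceil3S/M\rceil$ and $c=\lceil3s/M\rceil$. Any $l$ pieces use at most $l(3S/M+2)$ groups and $l(3s/M+1)$ entries. These numbers are at most $tS$ and $ts$ once $S\ge S_0:=2l/(t-3l/M)$. Lemma 3.2 gives the claim with $\kappa:=1-\delta(2M-l)/l>0$.

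The claim implies recovery. A global minimum $x^*$ has penalty no larger than that of $\bar x$ and satisfies $\|A(x^*-\bar x)\|^2\le\lambda S+\tau s$, so the claim also gives the error bound. □

### 3.2 Sharpness for all additive penalties

We give the signal two competitors. One uses many groups and few entries, and the other uses few groups and many entries. No weighting can make both expensive enough.

Fix $t\ge2$, $a>0$ and $0<\mu\le1$. In a configuration of scale $L$, let

- $\bar x$ be a sum of $S$ units of width $r$ and norm $1$;
- $y(a,\mu)$ be a sum of $\lfloor aS/\mu\rfloor$ thin units of norm $\mu$;
- $z(a,\mu)$ be a sum of $\lfloor aS/(\mu L)\rfloor$ thick units of norm $\mu\sqrt L$.

Note that $\bar x\in\Sigma(S,s)$.

**Lemma 3.3.** *Write $y=y(a,\mu)$ and $z=z(a,\mu)$. Then*

$$\max\{\theta_t(\bar x-y),\theta_t(\bar x-z)\}\le\frac{1+(t-1)\mu^2}{1+a\mu}+o(1). \tag{3.1}$$

*Let $\mathcal P$ be an additive penalty, and put $\alpha:=Sf(1)$ and $\beta:=Sr\,g(r^{-1/2})$. If $\mu=1$, or if $f$ and $g$ are linear, then*

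$$\mathcal P(\bar x)=\alpha+\beta,\qquad \mathcal P(y)\le a\Big(\alpha+\frac\beta{\sqrt L}\Big),\qquad \mathcal P(z)\le a\Big(\frac\alpha{\sqrt L}+\beta\Big). \tag{3.2}$$

*Proof.* Both differences have squared norm $S(1+a\mu+o(1))$.

In $\bar x-y$, there are $S$ groups of norm $1$, and the other nonzero groups have norm $\mu$. In $\bar x-z$, there are $Sr=(1+o(1))s$ entries of modulus $r^{-1/2}$, and the other nonzero entries have modulus $\mu r^{-1/2}$. Use the constraint on groups for the first difference and the constraint on entries for the second. In either case, an admissible set captures squared norm at most $S(1+(t-1)\mu^2+o(1))$. This proves (3.1).

For $\mu=1$, we have

$$\mathcal P(y)\le aS\big(f(1)+g(1)\big),\qquad \mathcal P(z)\le\frac{aS}L\big(f(\sqrt L)+Lr\,g(r^{-1/2})\big).$$

Now use $g(1)\le\sqrt r\,g(r^{-1/2})$, $f(\sqrt L)\le\sqrt L f(1)$ and $r\ge L$. For linear $f$ and $g$, the factor $\mu$ in the norms cancels the factor $1/\mu$ in the number of units, so the same bounds hold. □

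**Theorem 3.2.** *Let $2\le t<3$ and $\delta>t/(6-t)$. In every configuration of sufficiently large scale, there is a matrix $A$ with $\delta_t^+\le\delta$ through which no additive penalty recovers.*

*Moreover, there is $\epsilon=\epsilon(t,\delta)>0$ with the following property. For all $\lambda,\tau\ge0$, not both zero, some nonzero $\bar x\in\Sigma(S,s)$ satisfies*

$$\|x^*-\bar x\|^2\ge\epsilon\|\bar x\|^2$$

*for every global minimum $x^*$ of (1.1) with $b=A\bar x$.*

*Proof.* Take $\mu=1$. Choose $a\in(t-1,2)$ so close to $2$ that $\theta:=t/(1+a)$ satisfies $\theta/(2-\theta)<\delta$. Let $\bar x^1,\bar x^2$ be copies of $\bar x$ on different groups.

By (3.1) and Lemma 2.2, for large $L$ there is a matrix with $\delta_t^+\le\delta$ such that

$$A\bar x^1=Ay,\qquad A\bar x^2=Az.$$

Put $\epsilon:=(2-a)/4$. For large $L$, (3.2) shows that every additive penalty satisfies

$$\min\{\mathcal P(y),\mathcal P(z)\}\le\frac a2(1+L^{-1/2})\mathcal P(\bar x)\le(1-\epsilon)\mathcal P(\bar x). \tag{3.3}$$

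Hence at least one of the two signals is not recovered.

For that signal and the penalty of (1.1), every global minimum has $\mathcal P(x^*)\le(1-\epsilon)\mathcal P(\bar x)$. Thus $\|x^*\|_{2,0}\le(1-\epsilon)S$ or $\|x^*\|_0\le(1-\epsilon)Sr$. In either case, $x^*$ vanishes on at least an $\epsilon$ fraction of the equal nonzero entries of the signal. □

Since $t/(6-t)<1$ for $t<3$, the order $3$ in Theorem 3.1(iii) cannot be lowered.

### 3.3 Weights depending on the solution

In practice the weights are tuned after the data are seen. The next result shows what even an ideal tuning rule requires.

**Proposition 3.1.** *Let $t_0:=(3+\sqrt5)/2$.*

(i) *If $A$ satisfies MSEC$(t_0S,t_0s)$, then each $\bar x\in\Sigma(S,s)$ uniquely minimizes $\lambda\|x\|_{2,0}+\tau\|x\|_0$ on $\{x:Ax=A\bar x\}$ for some $\lambda,\tau>0$.*

(ii) *Let $2\le t<t_0$. In every configuration of sufficiently large scale, there are a matrix satisfying MSEC$(tS,ts)$ and one vector $\bar x\in\Sigma(S,s)$ that is not the unique minimizer for any additive penalty.*

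*Proof.* Note that $1/(t_0-1)+1/t_0=1$.

(i) Let $\Pi$ be the finite set of pairs $(\|z\|_{2,0}/S,\|z\|_0/s)$ with $z\ne\bar x$ and $Az=A\bar x$. If the convex hull of $\Pi$ misses the quadrant $\{\pi:\pi\le(1,1)\}$, strict separation gives suitable nonnegative weights. A small perturbation makes them positive.

Otherwise, the boundary of the hull meets that quadrant. Hence there are solutions $z^1,z^2\ne\bar x$ whose pairs satisfy

$$\omega\pi^1+(1-\omega)\pi^2\le(1,1),\qquad \tfrac12\le\omega\le1.$$

If $\omega=1$ or $z^1=z^2$, then $z^1\in\Sigma(S,s)$, which contradicts the MSEC. In the remaining case,

$$\pi^1\le\frac{(1,1)}\omega,\qquad \pi^1+\pi^2\le\frac{(1,1)}{1-\omega}.$$

Apply the MSEC to the nonzero kernel vectors $\bar x-z^1$ and $z^1-z^2$. We obtain $1+1/\omega>t_0$ and $1/(1-\omega)>t_0$. These imply $1<1/(t_0-1)+1/t_0$, a contradiction.

(ii) Choose $a>t-1$ and $a'>t$ with $1/a+1/a'>1$. Take $\bar x$ as in Section 3.2, $y=y(a,1)$ and $z=z(a',1)$. Let the kernel of $A$ be spanned by $\bar x-y$ and $\bar x-z$.

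A nonzero kernel vector involves at least two of $\bar x,y,z$. For large $L$, it has more than $ts$ nonzero entries if it involves $z$, and more than $tS$ nonzero groups otherwise. Thus MSEC$(tS,ts)$ holds. By (3.2),

$$\frac{\mathcal P(y)}a+\frac{\mathcal P(z)}{a'}\le(1+L^{-1/2})\mathcal P(\bar x).$$

For large $L$, one of $y,z$ therefore has penalty no larger than that of $\bar x$. □

## 4 Convex and lower-order regularizers

### 4.1 A family of regularizers

For $0<p\le1$, put $\gamma:=2/p-1\ge1$ and define

$$\Omega_{p,\Lambda}(x):=\min_{\eta\in\mathbb R^n_+}\Big\{\frac p2\sum_{i=1}^n\frac{x_i^2}{\eta_i^\gamma}+\Big(1-\frac p2\Big)W_\Lambda(\eta)\Big\},\qquad \Omega_p:=\Omega_{p,\emptyset}. \tag{4.1}$$

The minimum is attained because the objective is lower semicontinuous and coercive. A minimizer has the same support as $x$. Optimizing over positive multiples of $\eta$ gives, for $x\ne0$,

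$$\Omega_{p,\Lambda}(x)=\min_{\operatorname{supp}(\eta)=\operatorname{supp}(x)}\Big(\sum_i\frac{x_i^2}{\eta_i^\gamma}\Big)^{p/2}W_\Lambda(\eta)^{1-p/2}. \tag{4.2}$$

Each $\Omega_p$ is group separable and homogeneous of degree $p$.

The norm $\Omega_1$ is not new. It is the convex relaxation of Obozinski and Bach [12] for the set function in (1.1), written in a variational form also studied in [11].

At the other end of the family,

$$\Omega_p(x)\to\|x\|_{2,0}/S+\|x\|_0/s\quad\text{as }p\to0_+.$$

Indeed, the indicator vector of the support gives the upper bound. Bounded objective values force $\eta_i\ge(cp)^{1/\gamma}\to1$ on the support, with $c>0$ independent of $p$, which gives the lower bound.

**Lemma 4.1.** *The following assertions hold.*

(i) *$\Omega_p(x+y)\le\Omega_p(x)+\Omega_p(y)$. In particular, $\Omega_1$ is convex.*

(ii) *$\Omega_p(x)\le2^{1-p/2}\|x\|^p$ for $x\in\Sigma(S,s)$.*

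(iii) *If $\Lambda$ indexes the groups meeting $T$, then $\Omega_p(x)\ge\Omega_p(x_T)+\Omega_{p,\Lambda}(x_{T^c})$.*

(iv) *$\Omega_{1,\Lambda}(x)\le S^{-1/2}\sum_{j\notin\Lambda}\|x_{\mathcal G_j}\|+s^{-1/2}\|x\|_1$.*

*Proof.* (i) Add minimizers $\eta,\zeta$ for $x,y$. The function $W_\emptyset$ is subadditive, and

$$\frac{(x_i+y_i)^2}{(\eta_i+\zeta_i)^\gamma}\le\frac{(x_i+y_i)^2}{\eta_i^\gamma+\zeta_i^\gamma}\le\frac{x_i^2}{\eta_i^\gamma}+\frac{y_i^2}{\zeta_i^\gamma}.$$

(ii) Use the indicator vector of $\operatorname{supp}(x)$ in (4.2).

(iii) Use $W_\emptyset(\eta)\ge W_\emptyset(\eta_T)+W_\Lambda(\eta_{T^c})$ in (4.1).

(iv) For $i\in\mathcal G_j\cap\operatorname{supp}(x)$, choose

$$\frac1{\eta_i}=\frac1{\sqrt S\,\|x_{\mathcal G_j}\|}+\frac1{\sqrt s\,|x_i|},$$

omitting the first term when $j\in\Lambda$. Put $\eta_i=0$ elsewhere. Then $\sum_ix_i^2/\eta_i$ equals the asserted bound, and $W_\Lambda(\eta)$ does not exceed it. □

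### 4.2 Recovery bounds

Let $\Psi(x):=S^{-1/2}\|x\|_{2,1}+s^{-1/2}\|x\|_1$ be the SGL regularizer with balanced weights.

**Theorem 4.1.** *Let $t\ge2$, and consider one of the following cases.*

(i) *$\mathcal R=\Psi$, $\ p=1$, $\ C=4$, $\ \rho=\sqrt{(t-1)/(t+3)}$, $\ \delta=\delta_t$.*

(ii) *$\mathcal R=\Omega_1$, $\ p=1$, $\ C=2$, $\ \rho=\sqrt{(t-1)/(t+1)}$, $\ \delta=\delta_t$.*

(iii) *$t<3$, $\ \mathcal R=\Omega_p$, $\ p=2(3-t)/(t+1)$, $\ C=2$, $\ \rho=(t+1)/(7-t)$, $\ \delta=\delta_t^+$.*

*Suppose that $\delta<\rho$, and put $\kappa:=(\rho-\delta)^2/(1+\delta)$. Then $\mathcal R$ recovers through $A$. If $\bar x\in\Sigma(S,s)$, $b=A\bar x$ and $\lambda>0$, every global minimum $x^*$ of $\|Ax-b\|^2+\lambda\mathcal R(x)$ satisfies*

$$\|x^*-\bar x\|^2\le C\,(\lambda/\kappa)^{\frac2{2-p}}. \tag{4.3}$$

*Proof.* Let $T:=\operatorname{supp}(\bar x)$, and let $\Lambda$ index the groups meeting $T$. For every $h$,

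$$\mathcal R(\bar x+h)\ge\mathcal R(\bar x)-C^{1-p/2}\|h_T\|^p+\Omega_{p,\Lambda}(h_{T^c}). \tag{4.4}$$

For $\Omega_p$, this follows from Lemma 4.1(i)–(iii). For $\Psi$, use the triangle inequality, the bound $\Psi(h_T)\le2\|h_T\|$ and Lemma 4.1(iv).

We will prove that

$$\mathcal R(\bar x+h)\le\mathcal R(\bar x)\quad\Longrightarrow\quad\|Ah\|^2\ge\kappa\|h\|^2. \tag{4.5}$$

This implies recovery. For $h=x^*-\bar x$, it also gives, with (4.4),

$$\kappa\|h\|^2\le\|Ah\|^2\le\lambda\big(\mathcal R(\bar x)-\mathcal R(x^*)\big)\le\lambda C^{1-p/2}\|h\|^p,$$

which is (4.3).

Assume the hypothesis of (4.5). By (4.4), we have $\Omega_{p,\Lambda}(h_{T^c})\le C^{1-p/2}\|h_T\|^p$. Rescaling a minimizer in (4.2) gives $\eta$, with the same support as $h_{T^c}$, such that

$$W_\Lambda(\eta)\le t-1,\qquad \sum_{i\notin T}\frac{h_i^2}{\eta_i^\gamma}\le\Big(\frac C{t-1}\Big)^\gamma\|h_T\|^2. \tag{4.6}$$

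If $h_{T^c}=0$, take $\eta=0$.

*Cases (i) and (ii).* Here $\gamma=1$ and $C/(t-1)=\rho^{-2}-1$. Thus $\xi_i:=\min\{1,\eta_i\}$ satisfies (2.2), and Proposition 2.1 proves (4.5).

*Case (iii).* Put

$$\sigma:=\frac{t+1}8,\qquad \bar\eta:=\frac{t-1}2,\qquad B:=\rho^{-2}-1=\frac{1-2\sigma}{\sigma^2}.$$

Note that $\gamma=2(t-1)/(3-t)$ and $\sigma<\bar\eta$. Define

$$\psi(u):=\begin{cases}-1/u,&0<u\le\sigma,\\ (u-2\sigma)/\sigma^2,&u\ge\sigma.\end{cases}$$

This function is increasing, and $\psi(1)=B$.

The concave function $u\mapsto-B(\bar\eta/u)^\gamma$ has value $-B=\psi(\bar\eta)$ and slope $\sigma^{-2}$ at $\bar\eta$. Hence it lies below $\psi$ for $u\ge\sigma$. Since $\gamma\ge1$, the inequality at $\sigma$ extends to $0<u<\sigma$. As $\psi(1)>0$, we conclude that

$$\psi(\min\{1,u\})\ge-B(\bar\eta/u)^\gamma\quad\text{for each }u>0.$$

Consequently, by (4.6), the vector $\xi_i:=\min\{1,\eta_i\}$ satisfies

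$$B\|h_T\|^2+\sum_{i\in\operatorname{supp}(h)\setminus T}h_i^2\,\psi(\xi_i)\ge0. \tag{4.7}$$

It remains to remove the *intermediate* entries, those with $\sigma<\xi_i<1$.

Keep the entries that are at most $\sigma$ fixed. Let the others vary in $[\sigma,1]$, subject to $W_\Lambda(\xi)\le t-1$. The left side of (4.7) is affine on this compact convex set, so we may replace $\xi$ by a maximizing extreme point.

In a group containing intermediate entries, replace each of them by $\xi_i+\epsilon(\xi_i-\sigma)$. For small $|\epsilon|$, this changes $W_\Lambda$ linearly in $\epsilon$, with positive slope. Two such groups would allow a two-sided perturbation preserving $W_\Lambda$. Therefore all intermediate entries lie in one group.

If there are any, add that group to $\Lambda$. Transfers between two intermediate entries now preserve $W_\Lambda$. Make such transfers, without decreasing the left side of (4.7), until at most one intermediate entry remains. If one remains, move its index into $T$ and set its $\xi$-value to zero. Since $\psi\le B$ on $(0,1]$, inequality (4.7) is preserved.

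Now $|\Lambda|\le S+1$ and $|T|\le s+1$, and every entry of $\xi$ is either at most $\sigma$ or equal to $1$. Hence (4.7) is exactly (2.2). Proposition 2.1 proves (4.5). □

**Remark 4.1.** Theorems 3.1 and 4.1 are stable under noise. Suppose that $\|b-A\bar x\|\le\varepsilon$ and that $x^*$ minimizes the regularizer subject to $\|Ax-b\|\le\varepsilon$. Then (4.5), or the claim in the proof of Theorem 3.1, gives $\|x^*-\bar x\|\le2\varepsilon/\sqrt\kappa$.

Theorem 3.2 with $t=2$ and $\delta=0.55$, combined with Theorem 4.1(ii), yields the following separation.

**Corollary 4.1.** *In every configuration of sufficiently large scale, there is a matrix through which the convex norm $\Omega_1$ recovers, but through which no additive penalty recovers. In particular, $\lambda\|x\|_{2,0}+\tau\|x\|_0$ fails for every choice of weights.*

### 4.3 Optimality

**Theorem 4.2.** *Let $t\ge2$. The following assertions hold in every configuration whose scale is sufficiently large in terms of $t$ and $\delta$.*

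(i) *If $\delta>\sqrt{(t-1)/(t+3)}$, there is a matrix with $\delta_t^+\le\delta$ through which the SGL does not recover for any weights.*

(ii) *If $\delta>\sqrt{(t-1)/(t+1)}$, then for every convex $\mathcal R:\mathbb R^n\to\mathbb R$ there is a matrix with $\delta_t^+\le\delta$ through which $\mathcal R$ does not recover.*

(iii) *If $t<3$ and $\delta>(t+1)/(7-t)$, the same holds for every group separable $\mathcal R:\mathbb R^n\to\mathbb R$.*

*Proof.* In each part, let $\rho$ denote the stated threshold. Recall that $\theta/(2-\theta)=\rho$ when $\theta=2\rho/(1+\rho)$.

(i) Take $\mu:=(\rho^{-1}-1)/2\in(0,1)$. Since $t-1=4\rho^2/(1-\rho^2)$, we have

$$\frac{1+(t-1)\mu^2}{1+2\mu}=\frac{2\rho}{1+\rho}.$$

Choose $a<2$ close to $2$. By (3.1) and Lemma 2.2, for large $L$ there is a matrix with $\delta_t^+\le\delta$ such that $A\bar x^1=Ay(a,\mu)$ and $A\bar x^2=Az(a,\mu)$, where $\bar x^1,\bar x^2$ are disjoint copies of $\bar x$. The SGL has linear $f$ and $g$, so (3.2) gives (3.3). One of the two signals is therefore not recovered.

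*A common construction for (ii) and (iii).* Suppose that $\mathcal R$ recovers through every matrix with $\delta_t^+\le\delta$. This class of matrices and the set $\Sigma(S,s)$ are invariant under permutations of the groups and sign changes of whole groups. Averaging $\mathcal R$ over these finitely many transformations preserves recovery, convexity and group separability. We may thus assume that $\mathcal R$ is invariant under them.

Put

$$S_2:=\Big\lfloor\frac{s-S}{Lr}\Big\rfloor,\qquad S_1:=S-S_2.$$

Then $S_1=(1+o(1))S$, $S_2Lr=(1+o(1))s$ and $S_2\to\infty$. Any sum of $S_1$ thin units and $S_2$ thick units belongs to $\Sigma(S,s)$.

Fix $0<\mu\le1$. Using thin units for $\nu=1$ and thick units for $\nu=2$, let

- $u^\nu$ be a sum of $S_\nu$ units of norm $S_\nu^{-1/2}$;
- $v^\nu$ be a sum of $\lfloor2S_\nu/\mu\rfloor$ units of norm $\mu S_\nu^{-1/2}$.

Define $h^\nu:=v^\nu-u^1-u^2$. Then $\|h^\nu\|^2=2+2\mu+o(1)$.

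An admissible set captures squared norm at most $1$ from $u^{3-\nu}$. From $v^\nu-u^\nu$, it captures at most $1+(t-1)\mu^2+o(1)$, by counting groups if $\nu=1$ and entries if $\nu=2$. Hence

$$\theta_t(h^\nu)\le\frac{2+(t-1)\mu^2}{2+2\mu}+o(1). \tag{4.8}$$

In (ii), choose $\mu=\rho^{-1}-1\in(0,1)$. In (iii), choose $\mu=1$. In both cases the fraction in (4.8) equals $2\rho/(1+\rho)$.

By Lemma 2.2, for large $L$ each $h^\nu$ spans the kernel of a matrix with $\delta_t^+\le\delta$. Our supposition therefore implies

$$\mathcal R(x)<\mathcal R(x+h^\nu)\quad\text{for each }x\in\Sigma(S,s),\ \nu=1,2. \tag{4.9}$$

(ii) The norms of the units of $v^\nu$ are at most $2S_\nu^{-1/2}$, and their sum is at most $S_\nu\cdot2S_\nu^{-1/2}$. The vertices of $\{c:\|c\|_\infty\le1,\ \|c\|_1\le S_\nu\}$ have exactly $S_\nu$ nonzero entries, each equal to $\pm1$. Thus $v^\nu$ is a convex combination of images of $2u^\nu$ under signed permutations of the groups occupied by $u^\nu$ and $v^\nu$.

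By convexity and invariance,

$$\mathcal R(v^1+u^2)\le\mathcal R(2u^1+u^2),\qquad \mathcal R(u^1+v^2)\le\mathcal R(u^1+2u^2).$$

Apply (4.9) at $u^1+2u^2$ with $\nu=1$, and at $2u^1+u^2$ with $\nu=2$. We obtain

$$\mathcal R(u^1+2u^2)<\mathcal R(2u^1+u^2)<\mathcal R(u^1+2u^2),$$

a contradiction.

(iii) After subtracting a constant, we may write $\mathcal R(x)=\sum_j\phi(x_{\mathcal G_j})$ with $\phi(0)=0$. Since $\mu=1$, the vector $v^\nu$ contains twice as many copies of the same unit as $u^\nu$. Thus $\mathcal R(v^\nu)=2\mathcal R(u^\nu)$. Applying (4.9) at $u^1+u^2$ gives

$$\mathcal R(u^1)+\mathcal R(u^2)<2\mathcal R(u^\nu)\quad\text{for }\nu=1,2.$$

Adding the two inequalities gives a contradiction. □

**Remark 4.2.** To pass the threshold $3/5$ at order $(2S,2s)$, a regularizer that is independent of $A$ must be neither convex nor a sum over the groups. Such regularizers exist: $\max\{\|x\|_{2,0}/S,\|x\|_0/s\}$ recovers under MSEC$(2S,2s)$ alone. The loss in (1.1) therefore comes from adding the two counts.
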